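# Proper Inference of Low-Rank Language Models Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on words of length $T$ has rank at most $S$ when a multiplicity automaton with $S$ states per position computes it. Such distributions include hidden Markov models, and they can be learned in polynomial time from conditional samples. However, no known efficient algorithm guarantees that its hypothesis is itself a low-rank distribution: it is either an automaton which may take negative values, or a nonlinear procedure. We show that this cannot be repaired. Unless NP = RP, no polynomial-time learner outputs an automaton which computes a probability distribution close to the target. This holds for automata of any size, for total variation error $1-1/\mathrm{poly}(ST)$, and when exact conditional probabilities are available. We then show that the NP-hardness comes from nonnegativity. If a small negative mass is tolerated, an automaton with only $S$ states per position can be learned from conditional samples in quasi-polynomial time, with no spectral assumption.

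## 1 Introduction

In the inference of sequence models, we have access to an unknown distribution $P$ on words of length $T$, and we look for a concise model close to $P$ in total variation. A natural class of models is that of *low-rank distributions*, also studied as observable operator models [11] and as rational stochastic languages [5]. They are the distributions computed by small multiplicity automata (MA), whose weights may have either sign. They contain hidden Markov models, and their marginals are obtained by matrix products.

Learning these distributions from independent samples is as hard as learning noisy parities [16]. Spectral methods avoid this obstacle by assumptions on singular values [9]. Another approach lets the learner ask for continuations of prefixes of its choice. Kakade, Krishnamurthy, Mahajan and Zhang [12] gave a polynomial algorithm which uses exact conditional probabilities. They also gave one which uses conditional samples and depends on a spectral parameter called fidelity. Liu and Moitra [15] removed this dependence: every low-rank distribution can be learned in polynomial time from conditional samples.

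None of these algorithms is proper. Those of [9,12] estimate operators whose products are not guaranteed to be nonnegative. The hypothesis of [15] solves a convex program at each letter and is not an automaton. Whether a learner can be made to return an automaton without negative values is an old question, known as the *negative probability problem* [22]. The usual response is to use a class which is nonnegative by construction [3,6,22].

The known negative results do not decide the question. Testing nonnegativity is undecidable for unbounded length [4] and intractable for bounded length [13]. Habrard, Denis and Esposito [8] observed that exact proper identification in the limit is impossible, because the class cannot be enumerated. But an approximate learner need not test or identify anything. It knows that the target is nonnegative, and it may add states or give up some mass in order to be safe. The hardness of fitting probabilistic automata [1] concerns nonnegative *weights* and passive data, so it does not apply either.

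We prove two results.

- **Proper learning is NP-hard** (Proposition 1). This remains true if the hypothesis may have any polynomial size, if it only has to overlap the target by an inverse polynomial, and if the learner receives exact probabilities. Under the randomized exponential time hypothesis, finding a hypothesis of polynomial size takes time $2^{(ST)^{\Omega(1)}}$.
- **Signed automata of the same rank can be learned in quasi-polynomial time** (Proposition 2). From conditional samples, we compute an MA of width $S$ within $\ell_1$ distance $\varepsilon$ of any target of rank $S$, in time $(2S)^{O(\log T)}\mathrm{poly}(|\Sigma|,1/\varepsilon)$. This is slower than [15], but the hypothesis is linear, and unlike in [12] no fidelity is needed.

Section 2 fixes the notation and the learning model. Section 3 proves the lower bound and Section 4 presents the algorithm. Two auxiliary proofs are placed in the Annex.

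## 2 Definitions and notations

### 2.1 Series, multiplicity automata and distributions

Let $\Sigma$ be a finite alphabet and let $T\ge2$. A *series* is a map $r:\Sigma^T\to\mathbb R$. We write $\|r\|_1=\sum_w|r(w)|$, and $r(u\Sigma^*)$ for the sum of $r$ over the words with prefix $u$. For $u\in\Sigma^t$, the series $\dot ur$ on $\Sigma^{T-t}$ is given by $\dot ur(w)=r(uw)$. The *rank* of $r$ is the maximum over $t$ of the dimension of the span of $\{\dot ur:u\in\Sigma^t\}$.

If $P$ is a distribution and $P(u\Sigma^*)>0$, the *residual* of $P$ after $u$ is $u^{-1}P=\dot uP/P(u\Sigma^*)$. We put $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $a_+=\max(a,0)$.

An MA of *width* $W$ is a family of rational matrices $A_t(x)$ of size $d_{t-1}\times d_t$, for $1\le t\le T$ and $x\in\Sigma$, with $d_0=d_T=1$ and $d_t\le W$. It computes the series
$$r(x_1\cdots x_T)=A_1(x_1)\cdots A_T(x_T),$$
whose rank is at most $W$. The MA is *valid* if $r$ is a probability distribution. Following [8], it is *pseudo-stochastic* if $\sum_wr(w)=1$.

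Any finite family in a space of dimension at most $S$ contains at most $S$ members of which every member is a combination with coefficients in $[-1,1]$. Indeed, a basis of maximal volume has this property by Cramer's rule. Such a subfamily is called a *barycentric spanner* [2].

A pseudo-stochastic series defines a distribution $p_r$ by the construction of [5,8]: after the prefix $u$, draw the letter $x$ with probability proportional to $r(ux\Sigma^*)_+$.

**Lemma 1** (after [5,8]). *If $r$ is pseudo-stochastic, then $\mathrm{TV}(p_r,P)\le\frac12\|r-P\|_1$ for every distribution $P$.*

*Proof.* Every prefix $u$ which is reached satisfies $\sum_xr(ux\Sigma^*)_+\ge r(u\Sigma^*)>0$. By induction, $p_r(u\Sigma^*)\le r(u\Sigma^*)_+$ for all $u$. Therefore
$$\sum_w(p_r(w)-P(w))_+\le\sum_w(r(w)-P(w))_+=\tfrac12\|r-P\|_1.\qquad\square$$

### 2.2 Inference from conditional queries

A *sampling query* submits a prefix $u$ of positive probability and receives a word drawn from $u^{-1}P$. A *probability query* submits such a $u$ and a word $v$, and receives the exact value of $P(uv\Sigma^*)/P(u\Sigma^*)$.

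The lower bound applies to the following weak notion of proper learning.

**Definition 1.** Let $C\ge1$ be an integer. A *$C$-proper learner* receives $S$ and $T$, and makes both kinds of queries to a distribution $P$ on $\{0,1\}^T$ of rank at most $S$. With probability at least $2/3$, it outputs a valid MA of width at most $(ST)^C$ whose distribution $Q$ satisfies
$$\mathrm{TV}(P,Q)\le1-(ST)^{-C}.$$

The output of a polynomial-time learner has polynomial size. For such a learner, the bound on the width is therefore automatic when $C$ is large enough.

## 3 Hardness of proper inference

We first describe the argument informally. The target contains a family of 3-CNF formulas, indexed by a *selector* $i$, and exactly one of them is satisfiable. A word gives a selector, an encoded assignment and a label. The label equals 1 with probability proportional to the number of violated clauses minus $1/2$.

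This number is positive for all the unsatisfiable formulas. For the satisfiable one, the target corrects it with one additional state. There are so many selectors that the learner sees only a small fraction of them. The encoding ensures that a valid hypothesis cannot approximate the uncorrected values on a satisfiable formula, however few satisfying assignments it has. Hence a valid hypothesis certifies that most of the formulas are unsatisfiable, which is enough to solve SAT.

### 3.1 Nonnegative matrices of low rank

Let $m\ge1$ and $n=2^\ell$. Consider words $x=(x_1,\dots,x_m)$ and $y=(y_1,\sigma_1,\dots,y_m,\sigma_m)$, with $x_j,y_j\in\{0,1\}^\ell$ and $\sigma_j\in\{0,1\}$. They encode the assignment $z(x,y)\in\{0,1\}^m$ defined by
$$z(x,y)_j=\langle x_j,y_j\rangle+\sigma_j\bmod2.$$
Expectations below are over uniform $(x,y)$. Note that $z(x,y)$ is then uniform.

Such encodings, and the spectral estimate in the next proof, come from the pattern matrix and block composition methods [18,19]. Lifted constraint satisfaction problems are also used in [14] to bound positive semidefinite rank. Here we constrain the ordinary rank, and only the entries are assumed nonnegative.

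**Lemma 2.** *Let $D\ge3$ be an integer and let $n>8(m+1)^{D+1}$. Let $p:\{0,1\}^m\to[-1,1]$ have degree at most 3, and suppose that $p(z_0)\le-1/(2m+2)$ for some $z_0$. Then every nonnegative matrix $g(x,y)$ of rank at most $W=n^{D/4-2}$ satisfies*
$$\mathbb E\,|g(x,y)-p(z(x,y))|>1/n.$$

*Proof.* Suppose that the error is at most $1/n$. We begin by making $g$ bounded.

Replace by zero every row whose mean exceeds 2. The mean error on such a row was more than 1 and is now at most 1, so the total error does not increase.

Next, choose a barycentric spanner of the rows, and let $h(y)$ be the sum of its members. Then $g(x,y)\le h(y)$ for all $x,y$, and $\mathbb Eh\le2W$. Replace by zero every column with $h(y)>2Wn$. At most a fraction $1/n$ of the columns is affected. The resulting matrix $g'$ has rank at most $W$, and
$$0\le g'\le2Wn,\qquad\mathbb Eg'\le2,\qquad\mathbb E\,|g'-p\circ z|\le2/n.$$

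We regard matrices as kernels between the $L_2$ spaces of the uniform probability measures. Since $\mathbb Eg'^2\le4Wn$ and the rank is at most $W$, the trace norm of $g'$ is at most $2W\sqrt n$.

Let $q(z)=\mathbb E[g'(x,y)\mid z(x,y)=z]$, which is nonnegative. For $A\subseteq\{1,\dots,m\}$, let $\chi_A(z)=(-1)^{\sum_{j\in A}z_j}$. The Fourier coefficients of $q$ are $\hat q(A)=\mathbb E[g'\cdot(\chi_A\circ z)]$. In particular,
$$|\hat q(A)-\hat p(A)|\le2/n.\tag{1}$$

The kernel $(-1)^{\langle x_j,y_j\rangle+\sigma_j}$ has operator norm $n^{-1/2}$, since its $n$ rows are orthonormal. The kernel $\chi_A\circ z$ is a tensor product of $|A|$ such kernels and of constant kernels of norm 1. Hence
$$|\hat q(A)|\le2W\sqrt n\;n^{-|A|/2}.\tag{2}$$

We apply (1) to the at most $(m+1)^D$ sets with $|A|\le D$. We apply (2) to the other sets, for which $\hat p(A)=0$. Since $n^{1/4}\ge\max(m,2)$, we have $\sum_{j>D}m^jn^{-j/2}\le n^{-D/4}$. It follows that
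$$q(z_0)-p(z_0)\le\frac{2(m+1)^D}{n}+2Wn^{1/2-D/4}\le\frac{4(m+1)^D}{n}<\frac1{2m+2}.$$
Thus $q(z_0)<0$, a contradiction. $\square$

### 3.2 From a learner to a short list

Lemma 2 concerns an accuracy of $1/n$, whereas the learner may have error close to 1. We bridge this gap by using many independent blocks. Let $Q$ be a distribution on words made of $L$ blocks. If $u$ is a prefix of positive probability made of $j$ complete blocks, with $0\le j<L$, we call $u$ a *block prefix*. We denote by $Q_u$ the conditional law of the next block.

**Lemma 3.** *Let $P_0$ be a distribution of full support on blocks, and suppose that $\mathrm{TV}(P_0^{\otimes L},Q)\le1-\beta$ with $\beta>0$. With probability at least $\beta/4$, a word drawn from $P_0^{\otimes L}$ has a block prefix $u$ such that*
$$\mathrm{TV}(Q_u,P_0)^2\le\frac{\ln(32/\beta^3)}{L}.$$

*Proof.* See Annex 6.1.

Suppose from now on that a $C$-proper learner runs in time $\tau(ST)$, where $\tau$ is an increasing polynomial or $\tau(N)=\lceil2^{N^\alpha}\rceil$. Given $m$, we set:

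- $D=32C+8$;
- $n=2^\ell$, the least power of two greater than $8(m+1)^{D+1}$;
- $L=n^3$ and $\beta=n^{-8C}$;
- $k$, the least integer such that $2^k\ge2000\,n^{8C+3}\,\tau(n^8)$.

**Lemma 4.** *Let $m$ be large enough and suppose that $k\le m$. There is a randomized procedure of expected time $2^{O(k)}$ with the following properties. Its input is a 3-CNF formula $\varphi(i,z)$ with at most $m$ clauses, where $i\in\{0,1\}^k$ and $z\in\{0,1\}^m$. It always returns a set $\Lambda\subseteq\{0,1\}^k$ with $|\Lambda|\le2^k/8$. If $\varphi(i,\cdot)$ is satisfiable for exactly one selector $i^*$, then $i^*\in\Lambda$ with probability at least $3/5$.*

*Proof.* **The target.** Let $\mathrm{viol}(i,z)$ be the number of violated clauses, and put
$$f(i,z)=\frac{\mathrm{viol}(i,z)-1/2}{m+1},\qquad f^*(i,z)=f(i,z)+\frac{\mathbf 1[i=i^*]}{m+1}.$$
Since $\mathrm{viol}(i,z)\ge1$ whenever $i\ne i^*$, all values of $f^*$ lie strictly between 0 and 1.

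A block is a word $(i,x,y,b)$ of length $T_0=k+m(2\ell+1)+1\le n$. Under $P_0$, the part $(i,x,y)$ is uniform, and the label $b$ equals 1 with probability $f^*(i,z(x,y))$. Thus
$$P_0(i,x,y,b)=2^{1-T_0}\big[(1-b)+(2b-1)f^*(i,z(x,y))\big].$$

The indicator that a given clause is violated depends on at most $6\ell+3$ letters. One side of any cut contains at most $3\ell+1$ of them, so this indicator has rank at most $2n^3$. Multiplying by a function of $b$ does not increase the rank, and the three remaining terms have rank one. Hence $P_0$ has rank at most $2mn^3+3\le n^4$.

The target $P=P_0^{\otimes L}$ satisfies the same rank bound. We take $S=n^4$ and $T=LT_0$, so that $ST\le n^8$.

**The procedure.** We do not know $i^*$. We therefore answer queries with the process $\bar P$ obtained by replacing $f^*$ with $f_+$. Its next-letter probabilities are defined by this rule after every prefix. A selector is *touched* if it occurs in a query or in an answer.

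For a hypothesis $Q$ and a block prefix $u$, define
$$g_{u,i}(x,y)=2^{T_0-1}Q_u(i,x,y,1),\qquad e_u(i)=\mathbb E\,|g_{u,i}(x,y)-f(i,z(x,y))|.$$
We have $e_u(i)=\mathbb E(g_{u,i}-f)+2\,\mathbb E(f-g_{u,i})_+$. The first term is computed exactly from the MA and the formula. If $Q$ is valid, then $(f-g_{u,i})_+\in[0,1]$, so the second term can be estimated by sampling and Hoeffding's inequality. If $Q$ is not valid, we run the same computation without any guarantee.

> **Algorithm 1: computing a short list**
>
> **Input:** a formula $\varphi$. **Output:** a set $\Lambda$ of selectors.
>
> 1. Run the learner on $\bar P$ for at most $\tau(n^8)$ steps. Let $V$ be the set of touched selectors. If the learner does not output an MA, return $V$. Otherwise let $Q$ be its series.
> 2. Draw $20/\beta$ fresh words from $\bar P$.
> 3. For each block prefix $u$ of these words with $Q(u\Sigma^*)>0$, and each $i$, estimate $e_u(i)$. Use enough samples that, for valid $Q$, all estimates are within $1/(3n)$ with probability at least $0.99$.
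> 4. Let $U$ be the set of selectors all of whose estimates exceed $2/(3n)$.
> 5. Return $V\cup U$ if $|U|\le2^k/16$. Otherwise return $V$.

We have $|V|\le L\tau(n^8)\le2^k/16$, so $|\Lambda|\le2^k/8$. All loops and all bit lengths are polynomial in $2^k$.

**Correctness.** Couple step 1 with a run on the true target $P$, using the same random choices. The two runs coincide until $i^*$ is touched. The true run succeeds with probability at least $2/3$. On this event, either $i^*\in V$, and we are done, or the simulated run returns the same hypothesis $Q$. In the latter case $Q$ is valid, its width is at most $n^{8C}=n^{D/4-2}$, and $\mathrm{TV}(P,Q)\le1-\beta$. Fix such a $Q$.

Every $g_{u,i}$ is nonnegative. Its rank is at most the width of the MA, because $x$ is read before $y$. Moreover, $f(i^*,\cdot)$ has degree at most 3 and takes the value $-1/(2m+2)$. Lemma 2 gives $e_u(i^*)>1/n$ for every $u$. Hence $i^*\in U$ when the estimates are accurate.

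It remains to bound $|U|$. Since $\mathrm{TV}(P,\bar P)\le L2^{-k}$, the words of step 2 can be coupled with words drawn from $P$, except with probability $20L2^{-k}/\beta\le0.01$. By Lemma 3, except with a further probability $e^{-5}<0.01$, one of them has a block prefix $u$ with
$$\|Q_u-P_0\|_1\le2\sqrt{\frac{\ln32+24C\ln n}{n^3}}\le\frac1{100n}.$$
The last inequality holds for large $m$. Now
$$2^{-k}\sum_{i\ne i^*}e_u(i)\le\|Q_u-P_0\|_1,$$
so at most $0.03\cdot2^k$ selectors $i\ne i^*$ have $e_u(i)>1/(3n)$. When the estimates are accurate, this gives $|U|\le0.03\cdot2^k+1\le2^k/16$.

Altogether, $i^*\in\Lambda$ with probability at least $2/3-0.03>3/5$. $\square$

### 3.3 Solving satisfiability

Sivakumar [20] showed that excluding one answer vector for logarithmically many SAT instances is enough to solve instances with a unique solution. We need a version which tolerates errors, and we prove it by hashing. We use two standard results.

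- **Isolation** [21]. There is a randomized polynomial-time map from 3-CNF formulas of size $s$ to 3-CNF formulas of size $O(s^2)$ which preserves unsatisfiability. It sends a satisfiable formula to one with a unique solution with probability $\Omega(1/s)$.
- **Leftover hash lemma** [10]. Let $K\subseteq\{0,1\}^j$ be nonempty and let $H:\mathbb F_2^j\to\mathbb F_2^k$ be a random linear map. The image under $H$ of the uniform law on $K$ has expected total variation distance at most $\frac12\sqrt{2^k/|K|}$ from the uniform law.

**Proposition 1.** *Let $C\ge1$.*

1. *If a $C$-proper learner runs in time polynomial in $ST$, then* NP = RP.
2. *Suppose that, for some $\gamma\in(0,1]$, 3-SAT on formulas of size $s$ has no randomized algorithm of time $2^{O(s^\gamma)}$. Then there is $\alpha>0$ such that no $C$-proper learner runs in time $2^{(ST)^\alpha}$.*

*Proof.* Let $\psi$ be a 3-CNF formula with at most $s$ variables and clauses, and with a unique solution $a^*$. Take $m=c_0s^2$ for a large absolute constant $c_0$, and define $n$ and $k$ as above. Suppose that $s$ is large and that $k\le s$. We show how to find $a^*$ in expected time $2^{O(k)}$, with probability tending to 1.

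For a linear map $H:\mathbb F_2^j\to\mathbb F_2^k$, consider the condition
$$\psi(a)\ \wedge\ H(a_1,\dots,a_j)=i.$$
With auxiliary variables, it is expressed by a 3-CNF formula $\varphi_H(i,z)$ with at most $m$ clauses and $m$ variables $z$. Exactly one selector makes it satisfiable, namely $H(a_1^*,\dots,a_j^*)$.

For $j=1,2,\dots$, we maintain at most $2^{k+6}$ candidates for the first $j$ bits of $a^*$. At stage $j$, extend each previous candidate by 0 and by 1, and call the resulting set $K$. If $|K|\le2^{k+6}$, keep all of it. Otherwise perform $s$ independent rounds of the following vote.

Draw $H$ until the image of the uniform law on $K$ is within $1/8$ of uniform. This is checked by enumeration, and each draw succeeds with probability at least $1/2$. Apply Lemma 4 to $\varphi_H$, and give one vote to every candidate whose image lies in $\Lambda$.

In each round, at most a fraction $1/8+1/8$ of the candidates receives a vote. We keep those with more than $s/2$ votes, so at most $|K|/2\le2^{k+6}$ remain. The correct prefix receives each vote with probability at least $3/5$. By Hoeffding's inequality, it is lost with probability at most $e^{-s/50}$ at each of the at most $s$ stages. At the end, we test all remaining candidates against $\psi$.

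We have $n=s^{O(C)}$. If $\tau$ is a polynomial, then $k=O(\log s)$. Isolation then gives a polynomial-time algorithm for 3-SAT with one-sided error, which proves the first claim.

If $\tau(N)=\lceil2^{N^\alpha}\rceil$, then $k=O(n^{8\alpha}+C\log n)$. For small enough $\alpha$ and large $s$, this is at most $s^{\gamma/2}$. After isolation, 3-SAT on formulas of size $s$ is solved in randomized time $2^{O(s^\gamma)}$, which proves the second claim. $\square$

The use of a fixed length is not essential. The hard targets are computed by ordinary MA over $\Sigma^*$ with at most $S(T+1)$ states. Conversely, suppose that an ordinary MA with $W$ states computes a distribution on $\Sigma^*$ which overlaps the target. Conditioning it on $\Sigma^T$ gives a valid MA of width $W$ which is no farther from the target. Proposition 1 therefore also applies to the proper learning of rational stochastic languages.

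## 4 Inference of pseudo-stochastic automata

We now drop nonnegativity and ask for width $S$. Only sampling queries are used. Throughout this section, $P$ has rank at most $S$, vectors are rows, and $\kappa=6S^2$.

As in [15], we choose at each position a few prefixes whose residuals approximately span the typical ones. Multiplying the resulting changes of basis can amplify errors exponentially in $T$. We insert linear filters between them. The strength of the filter at position $t$ depends on $\nu(t)$, the exponent of the largest power of two dividing $t$. The error then grows only with the depth of a binary subdivision of the word. A subdivision of this kind was used by Savostyanov [17] to analyse cross interpolation of tensors in the maximum norm.

### 4.1 The algorithm

The next lemma is a variant of the dimension reduction and spanner construction of [15].

**Lemma 5.** *Let a list of $N$ prefixes of the same length and of positive probability be given, and let $\eta,\delta\in(0,1)$. In time $\mathrm{poly}(N,T,|\Sigma|,1/\eta,1/\delta)$, one can compute the following objects with probability at least $1-\delta$.*

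1. *A sublist $I$ whose residuals are linearly independent. We denote by $B$ the matrix having these residuals as rows.*
2. *For every listed $u$, a vector $\xi_u\in[-2,2]^I$ with $\|\xi_uB-u^{-1}P\|_1\le\eta$.*
3. *A positive definite matrix $G$ such that the norm $J(c)=\|cB\|_1+\eta\|c\|_1$ satisfies*
$$\sqrt{cGc^\top}\le J(c)\le\kappa\sqrt{cGc^\top}.$$

*Proof.* See Annex 6.2.

> **Algorithm 2: inference of a pseudo-stochastic MA**
>
> **Input:** $S$, $T$ and $\varepsilon,\delta\in(0,1)$. **Output:** an MA.
>
> Set $\eta=\varepsilon/(8\kappa^{4\lceil\log_2T\rceil})$ and $N_0=\lceil3S^2T^2/(\eta\delta)\rceil$. Let $I_0$ consist of the empty word.
>
> For $t=1,\dots,T$:
>
> 1. For each $u\in I_{t-1}$, compute the empirical law $\pi_u$ of the next letter, to $\ell_1$ accuracy $\eta$ with failure probability $\delta/(3ST)$.
> 2. List the words $ux$ with $u\in I_{t-1}$ and $\pi_u(x)>0$. For each $a<t$ and each $u\in I_a$, add $N_0$ fresh random continuations of $u$ up to length $t$.
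> 3. Apply Lemma 5 to this list, with failure probability $\delta/(3T)$. Call the results $I_t$, $\xi$ and $G_t$. Stop if $|I_t|>S$.
> 4. Let $Y_t(x)$ be the matrix whose row $u\in I_{t-1}$ is $\pi_u(x)\xi_{ux}$, or zero if $\pi_u(x)=0$.
> 5. If $t<T$, put $\lambda_t=\kappa^{4\nu(t)}\eta$ and $F_t=G_t(G_t+\lambda_t^2\,\mathrm{Id})^{-1}$. If $t=T$, put $F_t=\mathrm{Id}$.
> 6. Put $A_t(x)=Y_t(x)F_t$.
>
> Divide the series computed by $(A_t)$ by its total mass, and return the resulting MA.

Let $B_t$ and $J_t$ be the matrix and the norm attached to $I_t$. Thus $B_0$ has the single row $P$. When Lemma 5 succeeds, $|I_t|\le S$, and $B_T$ is the $1\times1$ matrix $(1)$.

### 4.2 Propagation of the errors

We compare the products computed by the algorithm with reference matrices, which serve only in the analysis.

**Lemma 6.** *With probability at least $1-\delta$, all calls to Lemma 5 succeed, and there are matrices $Y_{a,b}(v)$, for $0\le a<b\le T$ and $v\in\Sigma^{b-a}$, such that $Y_{t-1,t}=Y_t$ and, for all $c$,*
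$$\sum_v\|cY_{a,b}(v)\|_1\le\kappa\|c\|_1,\tag{3}$$
$$\sum_v\|cY_{a,b}(v)B_b-\dot v(cB_a)\|_1\le\kappa\eta\|c\|_1.\tag{4}$$

*Proof.* Steps 1 and 3 all succeed with probability at least $1-2\delta/3$. By the triangle inequality, it is enough to check (3) and (4) for each row $u\in I_a$. For $b=a+1$, the two sums are at most $2S$ and $2\eta$.

Let $b>a+1$. Call a continuation $v$ of positive probability *covered* if $(uv)^{-1}P$ is a combination, with coefficients in $[-1,1]$, of at most $S$ of the $N_0$ residuals sampled for $u$ at position $b$. Among $N_0+1$ independent continuations, all but at most $S$ are covered by the others, since a barycentric spanner exists. By symmetry, the expected conditional probability of the uncovered continuations is at most $S/(N_0+1)$.

There are at most $ST^2$ triples $(a,b,u)$. By Markov's inequality, all these probabilities are at most $\eta$, except with probability $\delta/3$.

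For a covered $v$, combining the corresponding vectors $\xi$ gives a vector $\xi'$ with $\|\xi'\|_1\le2S^2$ and $\|\xi'B_b-(uv)^{-1}P\|_1\le S\eta$. Define row $u$ of $Y_{a,b}(v)$ as $\xi'$ times the conditional probability of $v$ after $u$. For every other $v$, define it as zero. The two sums are then at most $2S^2$ and $(S+1)\eta$. $\square$

**Lemma 7.** *If Lemma 5 succeeds at position $t<T$, then for every $c$,*
$$J_t(cF_t)\le\kappa J_t(c),\qquad\|cF_t\|_1\le\kappa\min\Big(\|c\|_1,\frac{J_t(c)}{\lambda_t}\Big),\qquad J_t(c-cF_t)\le\kappa\lambda_t\|c\|_1.$$

*Proof.* On an eigenvector of $G_t$ with eigenvalue $\mu^2$, the filter multiplies by $\phi=\mu^2/(\mu^2+\lambda_t^2)$. We have $0\le\phi\le\min(1,\mu/\lambda_t)$ and $(1-\phi)\mu\le\lambda_t$. The claims follow from item 3 of Lemma 5 and from $\|c\|_2\le\|c\|_1\le\sqrt S\|c\|_2$. $\square$

**Proposition 2.** *Algorithm 2 runs in time $(2S)^{O(\log T)}\mathrm{poly}(|\Sigma|,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$, it returns a pseudo-stochastic MA of width at most $S$ whose series $r$ satisfies $\|r-P\|_1\le\varepsilon$. In that case, $\mathrm{TV}(p_r,P)\le\varepsilon/2$.*

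*Proof.* The time is polynomial in $S$, $T$, $|\Sigma|$, $1/\eta$ and $1/\delta$, which gives the stated bound. We work on the event of Lemma 6 and first derive two consequences of (3) and (4).

Since $\sum_v\|\dot v(cB_a)\|_1=\|cB_a\|_1$, we have
$$\sum_vJ_b(cY_{a,b}(v))\le\|cB_a\|_1+2\kappa\eta\|c\|_1\le2\kappa J_a(c).\tag{5}$$
For $a<d<b$ and $\|c\|_1\le1$, we also have
$$\sum_{v,w}J_b\big(cY_{a,d}(v)Y_{d,b}(w)-cY_{a,b}(vw)\big)\le3\kappa^2\eta.\tag{6}$$
Indeed, applying (4) on $(d,b)$, on $(a,d)$ and on $(a,b)$ bounds the first part of $J_b$ by $\kappa^2\eta+\kappa\eta+\kappa\eta$. By (3), the second part contributes at most $\eta(\kappa^2+\kappa)$.

Now define
$$\hat Y_{a,b}(x_{a+1}\cdots x_b)=Y_{a+1}(x_{a+1})F_{a+1}\cdots F_{b-1}Y_b(x_b)$$
and $\Delta_{a,b}=\hat Y_{a,b}-Y_{a,b}$. We claim that, whenever $2^j$ divides $a<T$ and $b=\min(a+2^j,T)$,
$$\sum_vJ_b(c\Delta_{a,b}(v))\le\kappa^{4j}\eta\|c\|_1.\tag{7}$$

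For $j=0$ the left side is zero. Let $j\ge1$, $d=a+2^{j-1}$ and $\lambda=\kappa^{4(j-1)}\eta$. If $d\ge T$, the induction hypothesis applies directly. Otherwise $\lambda_d=\lambda$, and the induction hypothesis holds with constant $\lambda$ on $(a,d)$ and on $(d,b)$. Take $\|c\|_1\le1$ and write
$$\begin{aligned}
\Delta_{a,b}(vw)={}&\hat Y_{a,d}(v)F_d\,\Delta_{d,b}(w)\\
&+\big[\Delta_{a,d}(v)F_d-Y_{a,d}(v)(\mathrm{Id}-F_d)\big]Y_{d,b}(w)\\
&+\big[Y_{a,d}(v)Y_{d,b}(w)-Y_{a,b}(vw)\big].
\end{aligned}$$

For the first line, Lemma 7, (3) and the induction hypothesis give
$$\sum_v\|c\hat Y_{a,d}(v)F_d\|_1\le\kappa\sum_v\|cY_{a,d}(v)\|_1+\frac\kappa\lambda\sum_vJ_d(c\Delta_{a,d}(v))\le\kappa^2+\kappa.$$
So this line contributes at most $(\kappa^2+\kappa)\lambda$ to (7).

By (5), Lemma 7 and (3), the second line contributes at most $2\kappa(\kappa\lambda+\kappa^2\lambda)$. By (6), the third contributes at most $3\kappa^2\lambda$. The total is at most $(2\kappa^3+6\kappa^2+\kappa)\lambda\le\kappa^4\lambda$, because $\kappa\ge6$. This proves (7).

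Before normalization, the algorithm computes $R=\hat Y_{0,T}$. From (4) and (7),
$$\|R-P\|_1\le\big(\kappa^{4\lceil\log_2T\rceil}+\kappa\big)\eta\le\varepsilon/4.$$
The mass $Z$ of $R$ therefore satisfies $|Z-1|\le\varepsilon/4$, and
$$\|R/Z-P\|_1\le\frac{\|R-P\|_1+|1-Z|}{Z}\le\varepsilon.$$
The last claim follows from Lemma 1. $\square$

Once the suffix sums of the MA have been stored, drawing a letter from $p_r$ takes $O(S^2+S|\Sigma|)$ arithmetic operations. No convex program is solved during generation.

## 5 Conclusion

Low-rank distributions can be learned efficiently from conditional queries, but not properly unless NP = RP. Additional states, exact probabilities and a very weak accuracy requirement do not change this. Under the randomized exponential time hypothesis, there is a superpolynomial gap between the two kinds of linear hypotheses. A pseudo-stochastic automaton of width $S$ is found in quasi-polynomial time, while a valid automaton of polynomial width requires time $2^{(ST)^{\Omega(1)}}$.

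Two questions remain. Algorithm 2 is polynomial for fixed $S$, and we do not know whether the factor $(2S)^{O(\log T)}$ can be made polynomial in general. Also, our hard targets are built with negative weights, so Proposition 1 does not cover targets which are promised to be hidden Markov models.

## References

1. N. Abe and M. K. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 9, 1992.
2. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.
3. R. Bailly. Quadratic weighted automata: spectral algorithm and likelihood maximization. *ACML*, 2011.
4. F. Denis and Y. Esposito. Learning classes of probabilistic automata. *COLT*, 2004.
5. F. Denis, Y. Esposito and A. Habrard. Learning rational stochastic languages. *COLT*, 2006.
6. I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.
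7. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
8. A. Habrard, F. Denis and Y. Esposito. Using pseudo-stochastic rational languages in probabilistic grammatical inference. *ICGI*, 2006.
9. D. Hsu, S. M. Kakade and T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 78, 2012.
10. R. Impagliazzo, L. A. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
11. H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12, 2000.
12. S. M. Kakade, A. Krishnamurthy, G. Mahajan and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023. arXiv:2302.14753.
13. M. Kliesch, D. Gross and J. Eisert. Matrix-product operators and states: NP-hardness and undecidability. *Phys. Rev. Lett.*, 113, 2014.
14. J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
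15. A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025. arXiv:2411.07536.
16. E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
17. D. V. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.*, 458, 2014.
18. A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40, 2011.
19. Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.*, 9, 2009.
20. D. Sivakumar. On membership comparable sets. *J. Comput. Syst. Sci.*, 59, 1999.
21. L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47, 1986.
22. M.-J. Zhao and H. Jaeger. Norm-observable operator models. *Neural Computation*, 22, 2010.

## 6 Annex

### 6.1 Proof of Lemma 3

Write $P=P_0^{\otimes L}$. For a block prefix $u$, let
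$$\rho(u)=\sum_v\sqrt{P_0(v)Q_u(v)}.$$
This number is positive because $P_0$ has full support. For a word $w$ with $Q(w)>0$ and block prefixes $u_0,\dots,u_{L-1}$, put
$$X(w)=\sqrt{\frac{Q(w)}{P(w)}}\ \prod_{j=0}^{L-1}\frac1{\rho(u_j)}.$$
Put $X(w)=0$ if $Q(w)=0$. Summing over the blocks from the last to the first gives $\mathbb E_PX=1$. Hence $P(X>4/\beta)\le\beta/4$.

By assumption, $\sum_w\min(P(w),Q(w))\ge\beta$. The words with $Q(w)<\beta P(w)/2$ contribute at most $\beta/2$ to this sum. So the event $Q(w)\ge\beta P(w)/2$ has probability at least $\beta/2$ under $P$.

With probability at least $\beta/4$, this event holds together with $X\le4/\beta$. Then $\prod_j\rho(u_j)^2\ge\beta^3/32$, so some $j$ satisfies $-\ln\rho(u_j)^2\le\ln(32/\beta^3)/L$. Finally, the Cauchy–Schwarz inequality gives
$$\mathrm{TV}(Q_{u_j},P_0)^2\le1-\rho(u_j)^2\le-\ln\rho(u_j)^2.\qquad\square$$

### 6.2 Proof of Lemma 5

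Let $u_1,\dots,u_N$ be the listed prefixes and let $p_i=u_i^{-1}P$. Put $\zeta=\eta^2/(100N^2)$ and $\theta=\eta^2/16$.

**Approximating the residuals.** At each prefix of positive probability, replace the law of the next letter by its empirical law from $n_0$ queries. These queries are made when first needed, and the result is stored. Let $\tilde p_i$ be the resulting law of the continuation of $u_i$.

We can sample and evaluate $\tilde p_i$. An evaluation stops at the first zero factor, so no prefix of probability zero is queried. Coupling the two processes letter by letter gives
$$\mathbb E\|\tilde p_i-p_i\|_1\le T\sqrt{|\Sigma|/n_0}.$$
For polynomial $n_0$, all these distances are at most $\zeta/2$ with probability at least $1-\delta/2$.

**Reducing the dimension.** Draw $w_1,\dots,w_{n_1}$ from $\mu=\frac1N\sum_i\tilde p_i$, and let $v_i(j)=\tilde p_i(w_j)/\mu(w_j)$. These numbers are nonnegative, and $\sum_iv_i(j)=N$. We write $|\cdot|_1$ and $|\cdot|_2$ for the norms associated with the uniform probability on $\{1,\dots,n_1\}$.

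For $\|c\|_1=1$, the quantity $|\sum_ic_iv_i|_1$ is an average of independent variables in $[0,N]$ with mean $\|\sum_ic_i\tilde p_i\|_1$. Both quantities are $N$-Lipschitz in $c$. Apply Hoeffding's inequality on a net of size $(O(N/\zeta))^N$. For polynomial $n_1$, except with a further probability $\delta/2$, we obtain
$$\Big|\,\big|\textstyle\sum_ic_iv_i\big|_1-\big\|\sum_ic_ip_i\big\|_1\Big|\le\zeta\|c\|_1\quad\text{for all }c.\tag{8}$$

**Choosing $I$.** Let $\Phi(I)=\theta^{-|I|}\det\mathrm{Gram}(v_i:i\in I)$, with $\Phi(\emptyset)=1$. Starting from the empty set, add, remove or exchange one index as long as this multiplies $\Phi$ by more than 4. Since $\Phi\le(N^2/\theta)^N$, the search stops after polynomially many moves.

When it stops, the vectors $v_i$, $i\in I$, are independent, and the three kinds of moves give three properties.

- Each $v_i$ with $i\in I$ is at squared distance at least $\theta/4$ from the span of the others in $I$.
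- Each $v_i$ is at distance at most $2\sqrt\theta=\eta/2$ from the span of $\{v_l:l\in I\}$.
- The coefficients of its projection on this span lie in $[-2,2]$. Indeed, an exchange multiplies $\Phi$ by at least the square of the corresponding coefficient.

Suppose that $\sum_{i\in I}c_ip_i=0$ with $\max_i|c_i|=1$. By (8), the vector $\sum_ic_iv_i$ has $|\cdot|_1$ norm at most $N\zeta$. Its entries are bounded by $N$ in absolute value, so its squared $|\cdot|_2$ norm is at most $N^2\zeta<\theta/4$. This contradicts the first property, and item 1 follows. In particular, $|I|\le S$.

Let $\xi_{u_i}$ be the coefficient vector of the projection of $v_i$. By (8),
$$\|\xi_{u_i}B-p_i\|_1\le\eta/2+(2N+1)\zeta\le\eta,$$
which is item 2.

**Computing $G$.** By (8), the explicit norm $\tilde J(c)=|\sum_{i\in I}c_iv_i|_1+\eta\|c\|_1$ satisfies $J/2\le\tilde J\le3J/2$.

We use the weak Löwner–John theorem [7, Section 4.6]. Given a convex body in dimension $d$, with a separation oracle and known inner and outer radii, it finds in polynomial time two concentric homothetic ellipsoids of ratio $(d+1)\sqrt d\le2d^2$, one inside the body and one containing it. For a symmetric body, they can be centred at the origin.

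Applied to the unit ball of $\tilde J$, it gives a rational positive definite matrix $G_0$ with
$$\sqrt{cG_0c^\top}\le\tilde J(c)\le2S^2\sqrt{cG_0c^\top}.$$
Put $G=\frac49G_0$. Then
$$\sqrt{cGc^\top}\le\tfrac23\tilde J(c)\le J(c)\le2\tilde J(c)\le6S^2\sqrt{cGc^\top},$$
which is item 3. $\square$
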